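\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{A Note on Repairing the Reference Measure in Divergences of Discrete Log-Concave Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider a family of log-concave distributions on $\Z$, or on $\R$, whose diameter $\eps$ in total variation or squared Hellinger distance is below a universal constant. We construct one log-concave reference measure with respect to which every member has density at most $2$ and $\chi^2$-divergence $O(\eps)$. No assumption on variances, supports or tails is needed. It follows that the minimax $\chi^2$-risk of any family of univariate log-concave distributions, with $7n+4$ observations, is at most a universal multiple of its squared Hellinger risk with $n$ observations. We also determine the log-concave references on $\Z$ that need no modification. For Kullback-Leibler divergence, the threshold is doubly exponential decay.
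\end{abstract}

\section{Introduction}

Convexity often allows a weak statistical distance to control a strong one. Meckes and Meckes \cite{MM} proved several comparisons of this kind for log-concave densities, including a bound on the relative entropy to the Gaussian in terms of total variation. Marsiglietti and Pandey \cite{MP} developed the discrete theory and treated general $f$-divergences. A divergence is very sensitive to the tails of its reference measure, so they restrict the reference to a class $\mathcal{Q}(a,c)$, defined by the requirement $\log(1/q(k)) \leq ak^2 + \log c$ on the support.

In this note we ask whether the reference can be repaired instead of restricted. Given a log-concave $\nu$ and a small $\eps$, can one move $\nu$ by $O(\eps)$ so that \emph{all} log-concave measures within $\eps$ of $\nu$ have divergence $O(\eps)$ from the new reference? We show that one can, with universal constants.

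A sequence $p \colon \Z \to [0,\infty)$ is called log-concave when its support is an interval and $p(k-1)p(k+1) \leq p(k)^2$ for every $k$. Our first two theorems also cover log-concave densities on $\R$. In that case sums are to be read as integrals, and densities are taken upper semicontinuous. For probability measures $\mu, \nu$ with probability mass functions (p.m.f.) or densities $p,q$, we use the following quantities.

\begin{enumerate}
\item The total variation distance and the squared Hellinger distance are
$$ d_{TV}(\mu,\nu) = \sum |p-q|, \qquad d_H^2(\mu,\nu) = \sum (\sqrt p - \sqrt q)^2. $$
To handle both at once, we fix $\alpha \in \{1,2\}$ and write
$$ \Delta(\mu,\nu) = \Delta(p,q) = \sum |p^{1/\alpha} - q^{1/\alpha}|^{\alpha}. $$
This makes sense for all summable $p,q \geq 0$, and $\Delta^{1/\alpha}$ is a metric.

\item For a convex $f \colon [0,\infty) \to \R$ with $f(1)=0$, and $\mu \ll \nu$, the $f$-divergence is
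$$ d_f(\mu \| \nu) = \sum_{q>0} q f(p/q). $$
The functions $x \log x - x + 1$ and $(x-1)^2$ give the Kullback-Leibler divergence $D$ and the $\chi^2$-divergence. These two are set to $+\infty$ unless $\mu \ll \nu$.
\end{enumerate}

One always has $d_H^2 \leq d_{TV}$ and $d_H^2 \leq D \leq \chi^2$. These divergences become comparable when the likelihood ratio is bounded (see \cite{BM}, \cite{SV}), since pointwise
\begin{equation}\label{ratio}
p \leq Kq \quad \Longrightarrow \quad p \log \frac pq - p + q \leq \frac{(p-q)^2}{q} \leq (1+\sqrt K)^2 (\sqrt p - \sqrt q)^2.
\end{equation}
Under a moment condition on the ratio, Wong and Shen \cite{WS} bound $D$ by a multiple of $d_H^2 \log(1/d_H)$. Kaji \cite{Kaji} gives necessary and sufficient conditions on the ratio for a bound without logarithm. Jia, Polyanskiy and Wu \cite{JPW} remove the logarithm for Gaussian mixtures with compactly supported mixing laws, and deduce that the two minimax risks are comparable. The idea of perturbing the reference appears in the work of Yang and Barron \cite{YB}, for uniformly bounded densities and with a logarithmic loss. For centered log-concave $\mu \ll \nu$ on $\Z$ and $\nu \in \mathcal{Q}(a,c)$, the bound on $D$ in \cite[Theorem 3.10]{MP} has order $d_{TV} \log^2(1/d_{TV})$, with a constant depending on $a$, $c$ and the variance of $\mu$. The bound on $\chi^2$ in \cite{MP} requires in addition a Gaussian-type moment.

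Our repair replaces the two tails of $\nu$ by geometric ones. For small $\eps$, twice the resulting measure dominates every log-concave measure in the $\eps$-ball around $\nu$ (Theorem \ref{main}). Hence a log-concave family of small diameter has a $\chi^2$-radius of the same order as its squared Hellinger diameter (Corollary \ref{radius}). This fails for unimodal laws, and for log-concave laws in the plane. Theorem \ref{risk} compares minimax risks. In particular, it shows that the Hellinger rate $n^{-4/5}$ of Kim and Samworth \cite{KS} for log-concave densities on $\R$ is also the rate in $D$ and in $\chi^2$. Theorem \ref{fixed} describes what happens when a log-concave reference on $\Z$ is not allowed to move.

Section \ref{prelim} constructs the new reference and proves the lemmas on log-concave sequences. Section \ref{results} contains the theorems and their proofs.

\section{Preliminaries}\label{prelim}

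Throughout, $C$ denotes a universal constant that may change from line to line. For a log-concave p.m.f. or density $q$, put $M_q(s) = \sup_x q(x)e^{sx}$ for $s \in \R$. For $s>0$, put
$$ q_s^+(x) = \sup_{y \leq x} q(y) e^{-s(x-y)}, \qquad q_s^-(x) = \sup_{y \geq x} q(y) e^{-s(y-x)}. $$
These are one-sided versions of the Lipschitz majorant of $\log q$, which Barber and Samworth \cite{BS} used to study the log-concave projection. We select each of the two slopes by prescribing its cost in $\Delta$.

\begin{lemma}\label{flat}
Let $q$ be a log-concave p.m.f. on $\Z$ or density on $\R$, and let $0<\delta \leq 1/100$. There are largest numbers $s_+, s_- >0$ with $\Delta(q^+_{s_+},q) = \Delta(q^-_{s_-},q) = \delta$. The function $q^{[\delta]} = \max\{q^+_{s_+}, q^-_{s_-}\}$ has the following properties.
\begin{enumerate}
\item There are points $m_- \leq m_+$, maximizing $q(x)e^{-s_-x}$ and $q(x)e^{s_+x}$ respectively, such that
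$$ q^{[\delta]}(x) = \begin{cases} q(m_-)e^{-s_-(m_- - x)}, & x \leq m_-, \\ q(x), & m_- \leq x \leq m_+, \\ q(m_+)e^{-s_+(x-m_+)}, & x \geq m_+. \end{cases} $$
\item One has $q^{[\delta]}(x) = \min_{-s_- \leq s \leq s_+} M_q(s)e^{-sx}$. In particular, $q^{[\delta]}$ is log-concave.
\item If $q \leq \tilde q \leq q^{[\delta]}$ and $Z = \sum \tilde q$, then $Z \leq 4/3$ and $\Delta(\tilde q/Z, q) \leq 8\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are $A,a>0$ with $q(x) \leq Ae^{-a|x|}$, and then $q_s^+(x) \leq Ae^{-\min\{a,s\}|x|}$. By dominated convergence, the nonincreasing function $s \mapsto \Delta(q_s^+,q)$ is continuous and vanishes at infinity. It tends to $+\infty$ at $0$, because $\sup_{y \leq x} q(y)$ is not summable. This gives $s_+$, and $s_-$ is obtained by reflection.

Since $\delta>0$, the log-concave function $q(x)e^{s_+x}$ is not nondecreasing. It therefore has a maximizer $m_+$, and it is nondecreasing up to $m_+$. Define $m_-$ likewise. If $x$ maximizes $q(y)e^{sy}$ and $x'$ maximizes $q(y)e^{s'y}$, then multiplying the two maximality inequalities gives
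\begin{equation}\label{monotone}
(s-s')(x-x') \geq 0.
\end{equation}
Thus $m_- \leq m_+$, and the first property follows.

By the first property, $q^{[\delta]}(x) \leq M_q(s)e^{-sx}$ for $-s_- \leq s \leq s_+$. Equality holds with $s=s_+$ when $x \geq m_+$, and with $s=-s_-$ when $x \leq m_-$. When $m_-<x<m_+$, equality holds if $-s$ is the slope of a supporting line of $\log q$ at $x$, and this $s$ lies in $[-s_-,s_+]$ by \eqref{monotone}.

Finally, $\Delta(\tilde q,q) \leq 2\delta$, so $1 \leq Z^{1/\alpha} \leq 1+(2\delta)^{1/\alpha}$ by the triangle inequality. Hence $Z \leq 4/3$ and $\Delta(\tilde q/Z,\tilde q) = (Z^{1/\alpha}-1)^\alpha \leq 2\delta$. A second application of the triangle inequality concludes the proof.
\end{proof}

If $\nu$ is the measure associated with $q$, we denote by $\nu^{[\delta]}$ the probability measure proportional to $q^{[\delta]}$. It depends on the choice of $\alpha$.

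In the next three lemmas, $s>0$ is fixed and
$$ \|g\| = \Big( \sum_{k \in \Z} |g(k)|^\alpha e^{-sk} \Big)^{1/\alpha}, \qquad \theta = e^{1/10}, \qquad n = \left\lceil \frac{1}{20s} \right\rceil. $$
Thus $s(n-1) < 1/20 \leq sn$. A sequence of finite norm tends to $0$ at $-\infty$. We first observe that a narrow peak carries a fixed proportion of the norm.

\begin{lemma}\label{narrow}
Let $g$ be a log-concave sequence attaining a maximum $M>0$, and let $I = \{g \geq M/\theta\}$. If $|I|<n$, then $\|g\| \leq C\|g 1_I\|$.
\end{lemma}

\begin{proof}
A translation multiplies both norms by the same factor, so we may assume $g(0)=M=1$. Let $\ell = |I|$, so that $s \leq 1/(20\ell)$. Since $\pm \ell \notin I$, log-concavity gives $g(k)^\alpha \leq g(k) \leq \theta^{1-|k|/\ell}$ for all $k$. Therefore
$$ \|g\|^\alpha \leq \theta \sum_k e^{-|k|/(20\ell)} \leq C\ell, \qquad \|g1_I\|^\alpha \geq \theta^{-2}e^{-1/20} \ell. \qedhere $$
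\end{proof}

Next, a log-concave sequence that is close to some nondecreasing sequence is close to its own running maximum $\bar g(k) = \sup_{j \leq k} g(j)$.

\begin{lemma}\label{running}
Let $g$ be a log-concave sequence of finite norm. For every nondecreasing sequence $w$,
$$ \min\{\|g\|, \|\bar g - g\|\} \leq C\|w-g\|. $$
\end{lemma}

\begin{proof}
We may assume that $g$ is not nondecreasing. It then attains its maximum, and after translation and scaling, $g(0)=\max g=1$. Put $\phi = |w-g|$. Monotonicity of $w$ gives
\begin{equation}\label{drop}
g(j)-g(k) \leq \phi(j)+\phi(k), \qquad j \leq k.
\end{equation}
Moreover,
\begin{equation}\label{half}
\bar g - g = (1-g)1_{[0,\infty)}, \qquad \|1_{[0,\infty)}\|^\alpha = (1-e^{-s})^{-1} \leq 21n.
\end{equation}
If $n=1$, the result follows from \eqref{half}, from \eqref{drop} with $j=0$, and from $\phi(0) \leq \|\phi\|$.

Suppose $n \geq 2$. Then $sn \leq 1/10$, so the weight $e^{-sk}$ lies between two positive universal constants on $[-n,4n]$. Put $t=g(n)$. For $|j|<n$ we have $g(j+3n) \leq g(2n) \leq t^2$. Applying \eqref{drop} with $k=j+3n$ yields
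\begin{equation}\label{shift}
\Big( \sum_{|j|<n} (g(j)-t^2)_+^\alpha \Big)^{1/\alpha} \leq C\|\phi\|.
\end{equation}

Assume first that $t \geq 1/\theta$. For $0 \leq j<n$ one has $g(j)-t^2 \geq t(1-t)$, so \eqref{shift} gives $(1-t)n^{1/\alpha} \leq C\|\phi\|$. Choose $j_0 \in [0,n)$ minimizing $\phi$, so that $\phi(j_0)n^{1/\alpha} \leq C\|\phi\|$. For all $k \geq 0$,
$$ 1-g(k) \leq 1-t+\phi(j_0)+\phi(k). $$
Indeed, $g(k) \geq t$ for $0 \leq k \leq n$, while for $k>n$ we use \eqref{drop} and $g(j_0) \geq t$. By \eqref{half}, $\|\bar g-g\| \leq C\|\phi\|$.

Assume now that $t<1/\theta$, and let $I = \{g \geq 1/\theta\}$, an interval containing $0$. On $I$ one has $g-t^2 \geq \theta^{-1}-\theta^{-2}$, so \eqref{shift} gives
$$ |I \cap (-n,n)|^{1/\alpha} \leq C\|\phi\|. $$
If $|I| \geq n$, the left-hand side is at least $n^{1/\alpha}$, and $\|\bar g-g\| \leq C\|\phi\|$ by \eqref{half}. If $|I|<n$, then $I \subset (-n,n)$, and Lemma \ref{narrow} gives $\|g\| \leq C|I|^{1/\alpha} \leq C\|\phi\|$.
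\end{proof}

The following lemma is the main step. It says that $p$ can rise well above a tangent exponential of $q$ only if continuing $q$ along that tangent is cheap, or if $p$ is far from $q$.

\begin{lemma}\label{key}
There is a universal constant $C_0 \geq 1$ with the following property. Let $p,q$ be log-concave p.m.f. on $\Z$, or log-concave densities on $\R$, and let $s>0$. If $M_p(s) > \frac32 M_q(s)$, then
$$ \min\{1, \Delta(q_s^+,q)\} \leq C_0 \, \Delta(p,q). $$
\end{lemma}

\begin{proof}
We start with $\Z$. The sequences $g(k) = (q(k)e^{sk})^{1/\alpha}$ and $h(k) = (p(k)e^{sk})^{1/\alpha}$ are log-concave, and
$$ \|g\|=\|h\|=1, \qquad \eta := \|g-h\| = \Delta(p,q)^{1/\alpha}, \qquad \|\bar g-g\|^\alpha = \Delta(q_s^+,q). $$
Put $M=\sup g$. Since $\theta^4<3/2$, the hypothesis implies $M<\infty$ and $\sup h>\theta^2M$. The set $I = \{h \geq \theta M\}$ is thus a nonempty interval with a least element $l$. On $I$ we have $h-g \geq (1-\theta^{-1})h$, whence
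\begin{equation}\label{peak}
\theta M\|1_I\| \leq \|h1_I\| \leq C\eta.
\end{equation}

If $|I|<n$, then $h$ attains its maximum and $\{h \geq \theta^{-1}\max h\} \subset I$. Lemma \ref{narrow} and \eqref{peak} give $1 = \|h\| \leq C\eta$, as required.

If $|I| \geq n$, then $\|1_{[l,\infty)}\|^\alpha \leq (1-e^{-sn})^{-1}\|1_I\|^\alpha \leq C\|1_I\|^\alpha$. Let $w=h$ on $(-\infty,l)$ and $w=\theta M$ on $[l,\infty)$. This sequence is nondecreasing because $h$ is unimodal, and by \eqref{peak},
$$ \|w-g\| \leq \eta + \theta M\|1_{[l,\infty)}\| \leq C\eta. $$
Lemma \ref{running} now gives the claim.

On $\R$, let $p_N, q_N$ be the log-concave p.m.f. proportional to $p(k/N)$ and $q(k/N)$. The densities $p,q$ are continuous on their closed supports and decay exponentially. Hence, as $N \to \infty$,
$$ \Delta(p_N,q_N) \to \Delta(p,q), \qquad NM_{p_N}(s/N) \to M_p(s), \qquad NM_{q_N}(s/N) \to M_q(s). $$
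Also, $Nq_N(\lfloor Nx \rfloor) \to q(x)$ and $N(q_N)^+_{s/N}(\lfloor Nx \rfloor) \to q_s^+(x)$ for almost every $x$. For large $N$ the discrete statement applies to $p_N,q_N$ and $s/N$, and we conclude by Fatou's lemma.
\end{proof}

The last lemma provides a crude estimator based on four observations. It relies on the inequality $\sigma\|p\|_\infty \leq 1$ for a log-concave $p$ with variance $\sigma^2$. See \cite{BMM}, \cite{Ara} or \cite[Lemma 2.4]{MP} for $\Z$, and \cite[Lemma 5.5]{LV} for $\R$.

\begin{lemma}\label{crude}
Let $X_1,\dots,X_4$ be independent with a log-concave law $\mu$ on $\Z$ or $\R$. Put $Y = e_0+|X_3-X_2|+|X_4-X_2|$, where $e_0=1$ on $\Z$ and $e_0=0$ on $\R$. Let $\xi$ be the probability measure proportional to $Y/(Y^2+(x-X_1)^2)$. Then $\E[1+\chi^2(\mu\|\xi)] \leq 60$.
\end{lemma}

\begin{proof}
Write $M=\|p\|_\infty$. The normalizing constant of $\xi$ is at most $1+\pi \leq 5$, and $Y$ is independent of $X_1$. Therefore
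$$ \E[1+\chi^2(\mu\|\xi)] \leq 5M \, \E\sum_x p(x) \Big( Y+\frac{(x-X_1)^2}{Y} \Big) = 5M\left( \E[Y]+2\sigma^2\E[1/Y] \right). $$
Here $M\E[Y] \leq Me_0+2\sqrt2 M\sigma \leq 4$. Conditioning on $X_2$ gives $\P(Y \leq t) \leq (2Mt)^2$. Hence $\E[1/Y] \leq \int_0^\infty \min\{1,4M^2/v^2\}\,dv = 4M$, and the result follows.
\end{proof}

\section{Main results and proofs}\label{results}

Set $C_1=2C_0$ and $\eps_0=1/(100C_1)$. Our first theorem answers the question of the introduction.

\begin{theorem}\label{main}
Let $\Delta$ be $d_{TV}$ or $d_H^2$. Let $\nu$ be a log-concave probability measure on $\Z$, or one with a log-concave density on $\R$, and let $0<\eps \leq \eps_0$. The log-concave measure $\tilde\nu = \nu^{[C_1\eps]}$ satisfies $\Delta(\tilde\nu,\nu) \leq 8C_1\eps$. Every log-concave probability measure $\mu$ on the same space with $\Delta(\mu,\nu) \leq \eps$ satisfies
$$ \mu \leq 2\tilde\nu \qquad \text{and} \qquad D(\mu\|\tilde\nu) \leq \chi^2(\mu\|\tilde\nu) \leq C\eps. $$
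When $\Delta=d_{TV}$, one also has $d_f(\mu\|\tilde\nu) \leq C(f(0)+f(2))\,\eps$ for every convex $f \colon [0,\infty) \to \R$ with $f(1)=0$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{flat} with $\delta=C_1\eps$. This gives the bound on $\Delta(\tilde\nu,\nu)$. For $0<s \leq s_+$,
$$ \min\{1,\Delta(q_s^+,q)\} \geq \delta > C_0\,\Delta(p,q). $$
Lemma \ref{key} therefore forces
\begin{equation}\label{tangent}
p(x) \leq \tfrac32 M_q(s)e^{-sx} \qquad \text{for all } x.
\end{equation}
By reflection, \eqref{tangent} also holds for $-s_- \leq s<0$. It extends to $s=0$ by continuity, since $M_q$ is convex and finite on $[-s_-,s_+]$. Minimizing over $s$ gives $p \leq \frac32 q^{[\delta]}$. As $q^{[\delta]}$ has mass at most $4/3$, we obtain $\mu \leq 2\tilde\nu$.

The triangle inequality gives $d_H^2(\mu,\tilde\nu) \leq \Delta(\mu,\tilde\nu) \leq C\eps$, so the bound on $\chi^2$ follows from \eqref{ratio}. Finally, $f(x) \leq f(0)(1-x)_+ + f(2)(x-1)_+$ on $[0,2]$, whence $d_f(\mu\|\tilde\nu) \leq \frac12(f(0)+f(2))\,d_{TV}(\mu,\tilde\nu)$.
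\end{proof}

\begin{remark}
The original reference need not be log-concave. If $\nu$ is arbitrary and some log-concave $\nu'$ satisfies $\Delta(\nu',\nu) \leq \eps \leq \eps_0/4$, one may apply Theorem \ref{main} to $\nu'$ with radius $4\eps$. This covers every log-concave measure within $\eps$ of $\nu$.
\end{remark}

In the Hellinger case, the bound has the correct order for each individual family.

\begin{corollary}\label{radius}
Let $\mathcal{F}$ be a nonempty family of log-concave p.m.f. on $\Z$, or of log-concave densities on $\R$. If $\eps := \sup_{\mu,\mu' \in \mathcal{F}} d_H^2(\mu,\mu') \leq \eps_0$, then
$$ \frac{\eps}{4} \leq \inf_\rho \sup_{\mu \in \mathcal{F}} D(\mu\|\rho) \leq \inf_\rho \sup_{\mu \in \mathcal{F}} \chi^2(\mu\|\rho) \leq C\eps. $$
The infima may be taken over all probability measures or over the log-concave ones.
\end{corollary}

\begin{proof}
The first two inequalities follow from $d_H^2 \leq D \leq \chi^2$ and the triangle inequality for $d_H$. The last is trivial if $\eps=0$. Otherwise, apply Theorem \ref{main} to any $\nu \in \mathcal{F}$.
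\end{proof}

\begin{remark}
Unimodality is not enough. For $0<\beta \leq 1/2$, let $\mu_N$ put mass $1-\beta$ at $0$ and mass $\beta/N$ at each of $1,\dots,N$. These laws are unimodal and their mutual distances are at most $2\beta$. Since $\mu_N([N/2,\infty)) \geq \beta/2$, one has $\sup_N D(\mu_N\|\rho)=+\infty$ for every $\rho$.
\end{remark}

\begin{remark}
Corollary \ref{radius} fails in $\R^2$. Inscribe a regular $N$-gon in a disc, and let $\mu_i$ be uniform on the convex set formed by the polygon and the $i$-th of the $N$ remaining caps. This cap has $\mu_i$-measure $\beta$ of order $N^{-3}$, and the family has diameter $\eps=2\beta$. With $\bar\mu = \frac1N\sum_i \mu_i$, every $\rho$ satisfies
$$ \max_i D(\mu_i\|\rho) \geq \frac1N\sum_i D(\mu_i\|\bar\mu) + D(\bar\mu\|\rho) \geq \beta\log N. $$
The right-hand side has order $\eps\log(1/\eps)$.
\end{remark}

We turn to estimation. For a family $\mathcal{P}$ and a loss $F \in \{d_H^2, D, \chi^2\}$, let
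$$ R_n(\mathcal{P},F) = \inf_{\hat\mu} \sup_{\mu \in \mathcal{P}} \E[F(\mu,\hat\mu)]. $$
Here $\hat\mu$ ranges over estimators based on $n$ independent observations from $\mu$, with values in the set of all p.m.f. or densities. In the two divergences, $\hat\mu$ is the reference measure. Clearly $R_n(\mathcal{P},d_H^2) \leq R_n(\mathcal{P},D) \leq R_n(\mathcal{P},\chi^2)$. The next theorem reverses this chain, with no condition on the diameter of $\mathcal{P}$.

\begin{theorem}\label{risk}
For every nonempty family $\mathcal{P}$ of log-concave p.m.f. on $\Z$, or of log-concave densities on $\R$, and every $n \geq 1$,
$$ R_{7n+4}(\mathcal{P},\chi^2) \leq C\,R_n(\mathcal{P},d_H^2). $$
In particular, for the family of all log-concave densities on $\R$, the minimax risks in $D$ and in $\chi^2$ have order $n^{-4/5}$ as $n \to \infty$.
\end{theorem}

\begin{proof}
Take $\alpha=2$ and $\eps>R_n(\mathcal{P},d_H^2)$, and let $\hat\mu$ have squared Hellinger risk at most $\eps$ on $\mathcal{P}$. Fix a $d_H$-dense sequence in $\mathcal{P}$. Replace $\hat\mu$ by the first term of this sequence whose distance to $\hat\mu$ is less than $d_H(\hat\mu,\mathcal{P})+\sqrt\eps$. The new estimator has risk at most $9\eps$. It takes countably many values, all log-concave, so the constructions below are measurable.

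We first improve its tails by the median method of Nemirovsky and Yudin \cite{NY} (see also \cite{HS}). Compute the estimator on seven disjoint blocks of $n$ observations, obtaining $\nu_1,\dots,\nu_7$. Let $\nu$ be the first $\nu_i$ that minimizes the median of $(d_H(\nu_i,\nu_j))_{j \leq 7}$. Let $\mu \in \mathcal{P}$ be the true law and let $r$ be the median of $(d_H(\mu,\nu_j))_{j \leq 7}$. Four of the $\nu_j$ lie within $r$ of $\mu$, so by the choice of $\nu$, four lie within $2r$ of $\nu$. These two sets of indices meet, and thus $d_H(\mu,\nu) \leq 3r$. By Markov's inequality and independence, $T = d_H^2(\mu,\nu)/\eps$ satisfies
$$ \P(T>t) \leq \binom74 \Big(\frac{81}{t}\Big)^4, \qquad \text{and so} \qquad \E[T^3] \leq C. $$

Let $\xi$ be the measure of Lemma \ref{crude}, built from the last four observations. For $j \geq 0$, put $\rho_j = \nu^{[C_12^j\eps]}$ if $2^j\eps \leq \eps_0$, and $\rho_j=\xi$ otherwise. Our estimator is the mixture
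$$ \rho = \frac34\sum_{j \geq 0} 4^{-j}\rho_j. $$
We have $d_H^2(\nu,\rho_j) \leq C2^j\eps$ for every $j$, by Theorem \ref{main} in the first case and by $d_H^2 \leq 2$ in the second. Convexity of $d_H^2$ gives $d_H^2(\nu,\rho) \leq C\eps$.

Let $J \geq 0$ be the least integer with $2^J \geq T$. Then $d_H^2(\mu,\nu) \leq 2^J\eps$ and $d_H^2(\mu,\rho) \leq C2^J\eps$. If $2^J\eps \leq \eps_0$, Theorem \ref{main} gives $\mu \leq 2\rho_J \leq 3 \cdot 4^J\rho$, and \eqref{ratio} yields $\chi^2(\mu\|\rho) \leq C8^J\eps$. If $2^J\eps>\eps_0$, then $\rho \geq \frac34 4^{-J}\xi$, so $\chi^2(\mu\|\rho) \leq \frac43 4^J(1+\chi^2(\mu\|\xi))$. In both cases,
$$ \chi^2(\mu\|\rho) \leq C8^J\eps\,(1+\chi^2(\mu\|\xi)) \leq C\eps\,(1+2T)^3(1+\chi^2(\mu\|\xi)). $$
Since $T$ and $\xi$ are independent, Lemma \ref{crude} gives $\E[\chi^2(\mu\|\rho)] \leq C\eps$. Letting $\eps$ decrease to $R_n(\mathcal{P},d_H^2)$ proves the inequality.

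For the family of all log-concave densities on $\R$, Kim and Samworth \cite{KS} proved that $R_n(\mathcal{P},d_H^2)$ lies between two positive multiples of $n^{-4/5}$ for large $n$. This gives the last assertion.
\end{proof}

\begin{remark}
The factor $7$ cannot be replaced by a number smaller than $2$. Let $\mathcal{P}$ consist of the point mass at $0$ and the uniform law on $\{0,1\}$, so that $R_n(\mathcal{P},d_H^2) \leq 2^{1-n}$. Suppose an estimator gives mass $t$ to the point $1$ after observing $n$ zeros. Its two $\chi^2$-risks are at least $t$ and $2^{-n}(\frac{1}{4t}-1)$. Hence $R_n(\mathcal{P},\chi^2) \geq 2^{-n/2}/8$.
\end{remark}

It remains to decide which references need no repair. Fix a log-concave probability measure $\nu$ on $\Z$, with p.m.f. $q$ and support $S$. For $F \in \{D,\chi^2\}$, define
$$ \omega_F(\eps) = \sup\{ F(\mu\|\nu) : \mu \text{ log-concave}, \ \mu \ll \nu, \ \Delta(\mu,\nu) \leq \eps \}. $$
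In the next theorem and its proof, asymptotic notation refers to $\eps \to 0$ and may depend on $\nu$.

\begin{theorem}\label{fixed}
Let $\Delta$ be $d_{TV}$ or $d_H^2$, and let $\nu$ be a log-concave probability measure on $\Z$.
\begin{enumerate}
\item If there is $L>0$ such that $\log(1/q(k)) \leq e^{L(|k|+1)}$ on $S$, then $\omega_D(\eps) \leq \eps^{1-o(1)}$. Otherwise, $\omega_D(\eps)=+\infty$ for every $\eps>0$.
\item One has $\omega_D(\eps)=O(\eps)$ if and only if $q(k)^2/(q(k-1)q(k+1))$ is bounded over the $k$ with $k-1, k+1 \in S$.
\item If there is $L>0$ such that $\log(1/q(k)) \leq L(|k|+1)$ on $S$, then $\omega_{\chi^2}(\eps)=O(\eps)$. Otherwise, $\omega_{\chi^2}(\eps)=+\infty$ for every $\eps>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $V=-\log q$ and $v_k=V(k+1)-V(k)$ for $k \in S$. The sequence $v_k$ is nondecreasing. Let $v \in (0,+\infty]$ be its supremum.

We begin with the upper bounds. Let $\delta=C_1\eps$, let $u=\log(q^{[\delta]}/q)$ on $S$, and let $B=\{k \in S : u(k) \geq 1\}$. By Theorem \ref{main}, every admissible $p$ satisfies $p \leq 2q^{[\delta]}$. In particular $p \leq 6q$ on $S \setminus B$, where \eqref{ratio} applies. Hence
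\begin{equation}\label{sums}
\omega_D(\eps) \leq C\eps + 5\sum_B q^{[\delta]}u, \qquad \omega_{\chi^2}(\eps) \leq C\eps + 4\sum_B q^{[\delta]}e^u.
\end{equation}
By reflection, it suffices to estimate the sums over $B_+ = B \cap (m,\infty)$, where $m=m_+$. Write $s=s_+$. Since $\Delta(q_t^+,q)>0$ exactly when $t<v$, we have $s<v$, and $s \to v$ as $\eps \to 0$.

If $S$ is bounded above, then $m=\max S$ for small $\eps$, and $B_+$ is empty. Otherwise $u(m)=0$, and $u(k+1)-u(k)=v_k-s \geq 0$ for $k \geq m$. Since $s<v$, it follows that $B_+=[b,\infty)$ for some $b>m$. Put $z=q^{[\delta]}(b)$. The point $b$ contributes at least $(1-e^{-1/\alpha})^\alpha z$ to $\Delta(q_s^+,q)=\delta$. Thus
$$ z \leq C\eps, \qquad q^{[\delta]}(b+i)=ze^{-si} \quad (i \geq 0). $$

If $v<\infty$, then $u(b+i) \leq 1+(i+1)(v-s)$. As soon as $s \geq 2v/3$, both sums over $B_+$ are $O(z)$. The hypothesis of part 3 says precisely that each unbounded side of $S$ has bounded slopes, so its upper bound is proved.

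Suppose $v=\infty$. Then $s$, $m$ and $N=\min\{s,V(m)/m\}$ tend to infinity. Since $q^{[\delta]} \leq 1$, we have $u \leq V$. Under the hypothesis of part 1, and for $s \geq L+1$, this gives
$$ \sum_{B_+} q^{[\delta]}u \leq Cze^{L(b+1)}. $$
Now $z=q(m)e^{-s(b-m)} \leq e^{-Nb}$, so the right-hand side is $O(z^{1-L/N})$. This proves the upper bound in part 1.

Under the hypothesis of part 2, we have $v_k-v_{k-1} \leq \kappa$ for some finite $\kappa$. Note that $v_{b-2}-s \leq 1$. Indeed, if $b=m+1$ this follows from $v_{m-1} \leq s$, and otherwise $v_{b-2}-s=u(b-1)-u(b-2)<1$. Therefore
$$ u(b+i) \leq 1+(i+1)+\kappa(i+1)^2, $$
and the first sum over $B_+$ in \eqref{sums} is $O(z)$. This proves sufficiency in part 2.

We now prove the negative statements. For $0<\delta \leq 1/100$, let $\mu$ have p.m.f. $p$ proportional to $q^{[\delta]}1_S$. It is log-concave, and $\Delta(\mu,\nu) \leq 8\delta$ by Lemma \ref{flat}. If $S$ is unbounded above, then $p(k)$ is a positive multiple of $e^{-s_+k}$ for large $k$. If the hypothesis of part 1 fails, say on the right, then $V(k)e^{-s_+k}$ is unbounded as $k \to +\infty$. So is $p(k)\log(p(k)/q(k))$, and $D(\mu\|\nu)=+\infty$. If the hypothesis of part 3 fails on the right, then $V(k)/k \to \infty$. Hence $p(k)^2/q(k) \to \infty$, and $\chi^2(\mu\|\nu)=+\infty$. Since $\delta$ is arbitrarily small, parts 1 and 3 are proved.

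Finally, suppose that the ratio in part 2 is unbounded. After a reflection, $\kappa_k=v_k-v_{k-1} \to \infty$ along a sequence $k \to +\infty$. For such $k$, let $\tilde p$ equal $q$ on $(-\infty,k]$, take the value
$$ z_k = q(k)e^{-v_{k-1}} = q(k+1)e^{\kappa_k} $$
at $k+1$, and vanish afterwards. This sequence is log-concave, and $z_k \to 0$. For large $k$ we have $\sum_{j>k+1}q(j) \leq q(k+1)$, so $\sum|\tilde p-q| \leq z_k$. The normalization $\mu$ of $\tilde p$ therefore satisfies $\Delta(\mu,\nu) \leq d_{TV}(\mu,\nu) \leq 2z_k$ and $p(k+1) \geq z_k/2$. All the terms $p\log(p/q)-p+q$ are nonnegative. Keeping the one at $k+1$ gives $D(\mu\|\nu) \geq \frac12 z_k(\kappa_k-2)$. Hence $\omega_D(2z_k)/z_k \to \infty$.
\end{proof}

\begin{remark}
Poisson, geometric and discrete Gaussian references satisfy the condition in part 2. For each of them, $D(\mu\|\nu) \leq C_\nu\, d_H^2(\mu,\nu) \leq C_\nu\, d_{TV}(\mu,\nu)$ whenever $\mu \ll \nu$ is log-concave and close enough to $\nu$. The power of $d_{TV}$ cannot be increased when $S$ is infinite. Indeed, conditioning $\nu$ on an interval of measure $1-\beta$ gives $d_{TV}=2\beta$ and $D \geq \beta$.
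\end{remark}

\begin{remark}
It is asked in \cite[Remark 3.13]{MP} whether the factor $\log^2(1/d_{TV})$ can be removed from the bound over $\mathcal{Q}(a,c)$. It cannot, if the constant is to depend only on $a$, $c$ and a bound on the variance. Let $p$ be proportional to $2^{-|k|}$ on $[-N,N]$. Define $q$ in the same way, with the two extreme weights lowered to $2^{-N^2}$. Both are centered and log-concave with bounded variance, and $q \in \mathcal{Q}(\log 2,3)$. Here $d_{TV}$ has order $2^{-N}$, while $D$ has order $N^22^{-N}$.

The extension to all log-concave references of bounded variance, suggested in \cite[Remark 3.12]{MP}, fails as well. If $q(k)$ is proportional to $\exp(-e^{k^2})$, then the centered log-concave measures $\nu^{[\delta]}$ converge to $\nu$ with bounded variance, yet $D(\nu^{[\delta]}\|\nu)=+\infty$. Theorem \ref{main} provides a substitute that is valid for every log-concave reference.
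\end{remark}

\end{document}
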